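\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{cite,amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\title{\LARGE\bf An Exact Characterization of the Least Powers of\\ Rational Stability for Polynomial ODEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An ordinary differential equation (ODE) is rationally stable with power $p$ if its solutions decay at least like $t^{-1/p}$, with overshoot at most proportional to the initial state. Lyapunov methods can certify a power for a given system, but they do not say which powers are possible. This paper shows that the least powers of smooth vector fields, and of polynomial vector fields, are exactly the real numbers $p>1$, irrational numbers included. For a smooth field on $\R^n$ that is not exponentially stable, every power is at least $1+\frac1{2n}$, and at least $2$ if $n\le3$. For each $n\ge4$, an explicit cubic field with integer coefficients has least power $1+\frac3{2n-3}$. The decay $t^{-1/2}$ of $\dot x=-x^3$ can therefore be improved without exponential stability precisely from dimension four onward. Any such improvement is shown to exclude all smooth Lyapunov functions comparable to a power of the norm, and hence all Sum-of-Squares certificates of that form.
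\end{abstract}

\section{Introduction}

Solutions of a nonlinear ODE converge exponentially to an equilibrium when the linearization is Hurwitz. Otherwise, any convergence depends on the nonlinear terms and is slower. A standard way to quantify this slower convergence is \emph{rational stability}, which asks that
\begin{equation}\label{eq:rat}
|x(t)|^p\le M\frac{|x(0)|^p}{1+k|x(0)|^pt},\qquad t\ge0 .
\end{equation}
The gain $M$ limits the overshoot, the rate $k$ sets the time scale, and the power $p$ fixes the order $t^{-1/p}$ of decay.

Lyapunov conditions for bounds of this type are classical~\cite{BR,JZ}. Jagt and Peet~\cite{JP,JP2} recently showed that, for fixed $p$ and $M$, continuous Lyapunov functions recover the best rate. They also gave Sum-of-Squares (SOS) programs that bound this rate from below. The programs in~\cite{JP} require $p$ to be even, and all examples there have $p=2$. Narter and Incer~\cite{NI} instead minimize over $p$. They call the minimum the degree of stability and give Lyapunov conditions that identify it.

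These results analyze a given system, and they leave two questions about the scale on which it is measured. First, how small can the power be in the absence of exponential stability? Second, which numbers occur as the least power of a system? Both questions are trivial without smoothness, since $\dot x=-|x|^px$ has least power $p$. We answer them for smooth and for polynomial vector fields.

Regarding the first question, familiar examples suggest the answer $p=2$. Smooth, non-flat scalar equations have only even least powers~\cite[Rem.~3.7]{NI}. An asymptotically stable homogeneous polynomial field has odd degree~\cite[Sec.~17]{Hahn}, which again gives an even power. The slow solutions of $\ddot u+\dot u+u^3=0$ decay like $t^{-1/2}$~\cite[Sec.~11.6]{HJ}. A three-dimensional system with least power $3/2$ appears in~\cite[Ex.~4.6]{NI}, but its vector field contains fractional powers and is not $C^3$. We prove that $2$ is the correct bound for smooth fields in dimension $n\le3$, and that it fails in every higher dimension. For example,
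\begin{equation}\label{eq:four}
\begin{aligned}
\dot x_1&=x_2^2+x_3^2+x_4^2-(x_3+x_4)x_1, &\qquad \dot x_2&=x_1x_3-(x_3+x_4)x_2,\\
\dot x_3&=x_1^3-(x_3+x_4)x_3, & \dot x_4&=x_2^2-x_1x_4-(x_3+x_4)x_4
\end{aligned}
\end{equation}
has zero linearization and least power $8/5$. In general, the infimum of the powers in dimension $n$ is $1+\Theta(1/n)$.

The second question concerns the values above this threshold. A polynomial field has only integer exponents, so one might expect its least power to be rational. We show that every real $p>1$ occurs. The construction adds a small oscillator which, on each turn, multiplies one state by a real power of the amplitude of the solution. The exponent of this factor is a coefficient of the vector field and can be varied continuously. Subsection~\ref{sub:form} outlines the argument.

\section{Problem Formulation and Methodology}

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm and $\phi_f$ for the flow of a vector field $f$ with $f(0)=0$. Smooth means $C^\infty$. The letters $c,C$ denote positive constants that may change between occurrences, and $g\asymp h$ means $ch\le g\le Ch$. A dot is a derivative in the time $t$, and a prime is a derivative in a rescaled time $\tau$. At points where a norm is not differentiable, its derivative is the upper Dini derivative.

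\subsection{Problem Formulation: The Least Power of a Rationally Stable System}\label{sub:form}

We use the notion of rational stability from~\cite{JP}, in which the bound is proportional to the initial state.\footnote{The definition in~\cite{BR} allows $|x(0)|^\eta$, with $\eta\le1$, in the numerator of the bound on $|x(t)|$. Our lower bounds on $p$ are proved only for $\eta=1$.}

\begin{defn}
The field $f$ is \textbf{rationally stable} on $G\subseteq\R^n$ with power $p>0$, rate $k>0$ and gain $M\ge1$ if every solution starting in $G$ satisfies~\eqref{eq:rat}. A power $p$ is \textbf{admissible} if this holds on some neighborhood of the origin for some $k$ and $M$. The smallest admissible power, when it exists, is the \textbf{least power} of $f$.
\end{defn}

The least power is the degree of~\cite{NI}, when that degree is positive. If $Df(0)$ is Hurwitz, then every $p>0$ is admissible and there is no least power. To exclude a power, we will always exhibit solutions that remain at one scale for a long time.

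\begin{lem}\label{lem:slow}
Suppose that, for all small $\delta>0$, there is a solution segment of duration at least $c\delta^{-s}$ on which $|x|\asymp\delta$. Then every admissible power satisfies $p\ge s$.
\end{lem}
\begin{proof}
By~\eqref{eq:rat}, $|x(t)|^p\le M/(kt)$. At the end of the segment this gives $\delta^p\le C\delta^s$. Let $\delta\to0$.
\end{proof}

Section~\ref{sec:nec} finds such solutions near a line of equilibria of the quadratic part of $f$, and so bounds the power from below. Section~\ref{sec:con} constructs polynomial fields in which a chain of integrators near such a line amplifies a small higher-order term. This yields every least power above one. Section~\ref{sec:ex} gives examples and a consequence for SOS programming.

\section{Necessary Conditions on the Power of Rational Stability}\label{sec:nec}

We first reduce an arbitrary smooth field to a normal form. We then construct slow solutions of that normal form.

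\subsection{Reduction to a Neutral Quadratic Part}

We use the center manifold theorem in the following form~\cite{Carr,GH}. An equilibrium of a sufficiently differentiable field has a locally invariant center manifold of any prescribed finite differentiability class. This manifold contains all nearby equilibria, and its Taylor expansion is determined by that of the field. The last assertion of the next lemma rests on the observation of Kaplan and Yorke~\cite{KY} that a real quadratic map has an eigenvector.

\begin{lem}\label{lem:nf}
Let $f$ be smooth near $0\in\R^n$, with $Df(0)$ not Hurwitz, and let $p$ be admissible. In suitable coordinates on a center manifold, of dimension $1\le d\le n$, the ODE reads
\begin{equation}\label{eq:nf}
\dot z=Az+Q(z)+O(|z|^3),
\end{equation}
where $A$ is skew-symmetric and $Q$ is a homogeneous quadratic map commuting with $e^{At}$. The power $p$ is admissible for~\eqref{eq:nf}. Every solution of $y'=Q(y)$ satisfies
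\begin{equation}\label{eq:neutral}
C^{-1}|y(0)|\le|y(\tau)|\le C|y(0)|,\qquad\forall\tau\in\R,
\end{equation}
and $Q(\omega)=0$ for some unit vector $\omega$.
\end{lem}
\begin{proof}
Differentiating the bound $|\phi_f(x,t)|\le M^{1/p}|x|$ at $x=0$ shows that $e^{Df(0)t}$ is bounded for $t\ge0$. Hence the center subspace is nontrivial, and $Df(0)$ is skew-symmetric on it in a suitable basis. A quadratic change of coordinates removes the quadratic terms that do not commute with $e^{At}$, which gives the Poincar\'e normal form~\eqref{eq:nf}. Small solutions remain on the center manifold, and $|z|\asymp|x|$ there. So $p$ remains admissible.

Under the substitution $z(t)=\delta e^{At}y(\delta t)$, equation~\eqref{eq:nf} becomes
\begin{equation}\label{eq:scaled}
y'=Q(y)+g_\delta(\tau,y),\qquad |g_\delta(\tau,y)|\le C\delta|y|^3 .
\end{equation}
For small $\delta$, its solutions satisfy $|y(\tau)|\le C|y(0)|$ for $\tau\ge0$. Letting $\delta\to0$ gives the same bound for $y'=Q(y)$. If $y(\tau)$ solves this equation, then so does $-y(-\tau)$, and~\eqref{eq:neutral} follows.

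Finally, $Q(\omega)=\alpha\omega$ for some unit vector $\omega$ and real $\alpha$. This is clear for $d=1$. If it failed for $d\ge2$, then $Q/|Q|$ would be an even self-map of the sphere homotopic to the identity. This is impossible, since an even map has even degree. By~\eqref{eq:neutral}, $\alpha=0$.
\end{proof}

\subsection{Lower Bounds on the Power}

The equilibrium $\omega$ of $Q$ may be unstable, so solutions that stay near it must be selected. We use the Lyapunov--Perron method on a finite interval.

\begin{lem}\label{lem:LP}
Let $B$ be a real matrix whose Jordan blocks on the imaginary axis have size at most $\nu$, where $\nu\ge1$. There is $c_B>0$ with the following property. If $T\ge1$, $g$ is continuous, and $|g(\tau,u)|\le c_B\eta T^{-\nu}$ for $\tau\in[0,T]$ and $|u|\le\eta$, then $u'=Bu+g(\tau,u)$ has a solution with $|u|\le\eta$ on $[0,T]$.
\end{lem}
\begin{proof}
Let $\Pi$ be the spectral projection of $B$ for the open right half-plane. Send a continuous function $u$ to
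\[
\tau\mapsto\int_0^\tau e^{B(\tau-s)}(I-\Pi)g(s,u(s))\,ds-\int_\tau^Te^{B(\tau-s)}\Pi g(s,u(s))\,ds .
\]
Both kernels are bounded by $CT^{\nu-1}$. For small $c_B$, this is therefore a continuous compact self-map of the ball $\|u\|_\infty\le\eta$. Schauder's theorem gives a fixed point, which is the required solution.
\end{proof}

Applying Lem.~\ref{lem:LP} near $\omega$ gives a bound in every dimension. In low dimensions, a finer analysis of $Q$ improves it.

\begin{thm}\label{thm:lower}
Let $f$ be smooth near $0\in\R^n$, with $Df(0)$ not Hurwitz. Then every admissible power satisfies $p\ge1+\frac1{2n}$. If $n\le3$, then $p\ge2$.
\end{thm}
\begin{proof}
Put $y=\omega+u$ in~\eqref{eq:scaled}. Then $u'=DQ(\omega)u+Q(u)+g_\delta$, and the last two terms are $O(\delta)$ for $|u|\le\delta^{1/2}$. Lem.~\ref{lem:LP} applies with $\nu=n$, $\eta=\delta^{1/2}$ and $T=c\delta^{-1/(2n)}$. The resulting solution has $|z|\asymp\delta$ for a time $T/\delta$, so Lem.~\ref{lem:slow} gives the first bound. The second bound is proved in Appx.~\ref{app}.
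\end{proof}

\section{Polynomial Vector Fields with a Prescribed Least Power}\label{sec:con}

We now show that the threshold $p=1$ cannot be raised and that every larger value is attained. We first reduce the problem to integral estimates for a system with a scalar input. We then verify these estimates for two such systems.

\subsection{From an Input--Output System to a Rationally Stable Field}

Fix an integer $m\ge1$ and put $\mu:=2m+1$. Let $P:\R^{n-1}\to\R^{n-1}$ be a polynomial map of degree at most two with $P(0)=0$. Let $\ell$ be a linear form and $b$ a vector. Consider the system with input $F$ and output $a$ given by
\begin{equation}\label{eq:io}
\xi'=P(\xi)-q\xi+Fb,\qquad a=q-\ell(\xi),\qquad q:=|\xi|^2 .
\end{equation}
If $|F|\le1$, then $|\xi|'\le C-\frac12|\xi|^3$. Hence every solution on an interval $[-1,T]$, whatever its initial state, satisfies
\begin{equation}\label{eq:univ}
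|\xi(\tau)|\le C+C(1+\tau)^{-1/2}.
\end{equation}
For $\sigma\in(0,1]$, $R\ge2$ and $\varsigma=\pm1$, a \emph{$(\sigma,R,\varsigma)$-input} is a continuous function with $|F|\le\sigma^\mu$ throughout and $\varsigma F(\tau)\ge\sigma^\mu/R$ for $\tau\ge0$.

\begin{defn}\label{def:order}
System~\eqref{eq:io} has \textbf{order} $\beta>0$ if the following hold for all $T\ge0$.
\begin{enumerate}
\item[(U)] There is $C_0$ such that, for each $R$, some $c_R>0$ and all sufficiently small $\sigma$ (depending on $R$), every solution on $[-1,T]$ with a $(\sigma,R,\varsigma)$-input satisfies $\varsigma\int_0^Ta\,d\tau\le C_0-c_R\sigma^\beta T$.
\item[(L)] For each small $\sigma$ there is $\xi^\sigma$, with $|\xi^\sigma|\le1$, such that for every $(\sigma,2,+1)$-input the solution with $\xi(0)=\xi^\sigma$ satisfies $|\int_0^Ta\,d\tau|\le C(\sigma+\sigma^\beta T)$.
\end{enumerate}
\end{defn}

The next lemma realizes~\eqref{eq:io} as the dynamics of the direction of a vector $x=(x_0,y)\in\R\times\R^{n-1}$. The output $a$ becomes the logarithmic growth rate of $x_0$.

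\begin{lem}\label{lem:lift}
Let~\eqref{eq:io} have order $\beta$. Let $j\ge1$ be odd, put $p:=1+j\beta/\mu$, and let $N$ be an integer with $2N\ge\max\{p,j+1\}$. For every $\kappa\ge0$, the polynomial ODE
\begin{equation}\label{eq:lift}
\begin{aligned}
\dot x_0&=|y|^2-x_0\ell(y)-\kappa|x|^{2N}x_0,\\
\dot y&=x_0^2P(y/x_0)-\ell(y)y+x_0^{j+2}b-\kappa|x|^{2N}y
\end{aligned}
\end{equation}
has least power $p$. For large $\kappa$, it is rationally stable on $\R^n$ with power $p$.
\end{lem}
\begin{proof}
Where $x_0\ne0$, set $\xi=y/x_0$ and $d\tau=x_0\,dt$. A direct computation shows that $\xi$ solves~\eqref{eq:io} with $F=x_0^j$, and that
\begin{equation}\label{eq:logx}
\tfrac{d}{dt}\log|x_0|=x_0a-\kappa|x|^{2N}.
\end{equation}

\emph{Step 1: one scale.} Let $L\ge2$. Consider a solution with $|x(0)|=\delta$ and $\delta/L\le|x|\le L\delta$ on $[0,t]$. We claim that, for $\delta$ small depending on $L$,
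\begin{equation}\label{eq:shell}
\log(|x(t)|/\delta)\le C_1-c_L\delta^pt ,
\end{equation}
where $C_1$ is independent of $L$, and no constant or threshold depends on $\kappa$.

If $x_0=0$, then $\dot x_0=|y|^2>0$. So $x_0$ vanishes at most once. By continuity, it suffices to prove the corresponding bound for the increment of $\log|x|$ over a closed interval on which $x_0$ has a fixed sign $\varsigma$. Translate $\tau$ so that this interval becomes $[-1,T]$. For $\varsigma=-1$, the orientation is reversed.

On the part $\tau\le0$, \eqref{eq:univ} gives $\int|x|\,dt=\int\sqrt{1+q}\,d\tau\le C$. Since $\frac d{dt}\log|x|\le C|x|$, the increment there is at most $C$. This part lasts at most $CL/\delta$, which is less than $\delta^{-p}$ for small $\delta$.

On the part $\tau\ge0$, if there is one, \eqref{eq:univ} gives $|x_0|\le|x|\le C|x_0|$. Since $j$ is odd, $F$ is a $(\sigma,R,\varsigma)$-input with $\sigma^\mu=(L\delta)^j$ and $R=(CL^2)^j$. By~\eqref{eq:logx} and (U), the increment of $\log|x|$ in forward time $t$ is at most
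\[
C+\varsigma\int_0^Ta\,d\tau\le C+C_0-c_R\sigma^\beta T .
\]
Here $T=\int|x_0|\,dt$ is at least $\delta/(CL)$ times the duration of this part, and $\sigma^\beta\delta\ge\delta^p$. Adding the increments proves~\eqref{eq:shell}.

\emph{Step 2: all small scales.} Fix $L>\max\{2,e^{C_1}\}$. By~\eqref{eq:shell}, there are $\delta_0$ and $C_2$ such that a solution with $|x(0)|=\delta\le\delta_0$ reaches $|x|=\delta/L$ by time $C_2\delta^{-p}$, without first reaching $L\delta$. Let $t_i$ be the first time at which $|x|=\delta L^{-i}$. On $[t_i,t_{i+1}]$ we have $|x|\le L^{1-i}\delta$ and $t\le2C_2\delta^{-p}L^{ip}$. This gives~\eqref{eq:rat} with $M=2L^p$ and $k=1/(2C_2)$.

\emph{Step 3: large scales.} Since $\delta_0$ does not depend on $\kappa$, we may take $\kappa$ so large that $\frac d{dt}|x|\le-|x|^{p+1}$ for $|x|\ge\delta_0$. Then $|x(t)|^{-p}\ge|x(0)|^{-p}+t$ until $|x|$ reaches $\delta_0$. Combined with Step 2, this gives~\eqref{eq:rat} on $\R^n$ with rate $\min\{k,1\}$.

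\emph{Step 4: minimality.} Put $\sigma^\mu=\frac32\delta^j$ and start at $x=\delta(1,\xi^\sigma)$. As long as $\frac34\delta^j\le x_0^j\le\frac32\delta^j$, the function $F$ is a $(\sigma,2,+1)$-input and $|x|\asymp\delta$. By~\eqref{eq:logx} and (L), we then have $|\log(x_0/\delta)|\le C(\sigma+\delta^pt)$. So these inequalities persist for a time $c\delta^{-p}$, and Lem.~\ref{lem:slow} applies.
\end{proof}

\subsection{Powers Below Two}

Both of our systems contain a damped chain of integrators,
\begin{equation}\label{eq:chain}
v_i'=v_{i+1}-qv_i\quad(1\le i<m),\qquad v_m'=F-qv_m ,
\end{equation}
where $v\in\R^m$ is part of $\xi$. If $q\approx v_1^2$, a constant input $\sigma^\mu$ produces the steady state $v_i\approx\sigma^{2i-1}$. The chain thus extracts a $\mu$th root of its input.

We estimate two kinds of solutions together, on $0\le\tau\le T$. For a \emph{general} solution, as in (U), put $\rho(\tau):=\sigma+(1+\tau)^{-1/2}$. For a \emph{prepared} solution, as in (L), put $\rho(\tau):=\sigma$. Prepared solutions will always have $v(0)=0$. In both cases $\rho\le2$, $|\rho'|\le\rho^3$, and $\rho(s)\le(1+\tau-s)^{1/2}\rho(\tau)$ for $0\le s\le\tau$. This gives two comparison rules.
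\begin{enumerate}
\item[(C1)] If $w'=-(1+q)w+G$ with $G=O(\rho^l)$ and $w(0)=O(\rho(0)^l)$, then $w=O(\rho^l)$. This follows from variation of constants.
\item[(C2)] If $r\ge0$, $r'\le C\rho^2r+C\rho^3-r^3$ and $r(0)=O(\rho(0))$, then $r=O(\rho)$. Indeed, a large multiple of $\rho$ is a supersolution.
\end{enumerate}
For general solutions, the hypotheses at $\tau=0$ always hold by~\eqref{eq:univ}.

\begin{lem}\label{lem:chain}
Along general and prepared solutions, $v_i=O(\rho^{2i-1})$, with constants depending only on $m$. If also $q=O(\rho^2)$, then $\varsigma v_i\ge c_R\sigma^{2i-1}$ for all $i$ and all $\tau\ge\tau_1:=C_R\sigma^{-2}$.
\end{lem}
\begin{proof}
Fix $\tau\ge0$, and put $\Lambda(s):=\exp\int_\tau^sq$ and $Y:=\Lambda v_1$. Then
\[
Y^{(i-1)}=\Lambda v_i,\qquad Y^{(m)}=\Lambda F,\qquad(\Lambda^2)'\ge2Y^2 .
\]
For a general solution, let $\Delta:=\min\{1+\tau,\sigma^{-2}\}$. For a prepared solution, let $\Delta:=\sigma^{-2}$ and extend $v$, $q$ and $F$ by zero to negative times. On $J=[\tau-\Delta,\tau]$ we have $\Lambda\le1$. Hence $\|Y\|_{L^2(J)}\le1$ and $|Y^{(m)}|\le\sigma^\mu$ on $J$.

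The Taylor polynomial of $Y$ at $\tau$ of degree $m-1$ therefore differs from $Y$ on $J$ by at most $\Delta^m\sigma^\mu\le\Delta^{-1/2}$. Its $L^2(J)$ norm is at most $2$. Rescaling $J$ to unit length and using equivalence of norms on polynomials gives
\[
|v_i(\tau)|=|Y^{(i-1)}(\tau)|\le C\Delta^{-(2i-1)/2}\le C\rho(\tau)^{2i-1}.
\]

For $\tau\ge\sigma^{-2}$ we have $\rho\le2\sigma$, so that $q\le C\sigma^2$ under the additional hypothesis. Write $v_{m+1}:=F$, and suppose that $\varsigma v_{i+1}\ge c\sigma^{2i+1}$ from some time onward. Then $\varsigma v_i'\ge\frac c2\sigma^{2i+1}$ whenever $\varsigma v_i\le\frac c{2C}\sigma^{2i-1}$. Since $v_i=O(\sigma^{2i-1})$, this level is reached within a further time $O(\sigma^{-2})$, and $\varsigma v_i$ does not fall below it again. Descending induction on $i$ completes the proof.
\end{proof}

We will use the following consequence twice. Suppose that $a=H'+O(\rho^3)$ and $H=O(\rho^2)$, with constants independent of $R$. Since $(1+\tau)^{-3/2}$ is integrable, for $\tau\le C_R\sigma^{-2}$ we have
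\begin{equation}\label{eq:trans}
\Big|\int_0^\tau a\Big|\le C+C_R\sigma\quad\text{(general)},\qquad
\Big|\int_0^\tau a\Big|\le C\sigma\quad\text{(prepared)}.
\end{equation}
So, for $\beta\ge3$, it suffices to verify (U) and (L) for the integral over $[\tau_1,T]$.

The term $q$ in the output is positive and of size $\sigma^2$. It would dominate the response of the chain, so we cancel it with one fast state.

\begin{thm}\label{thm:cubic}
Let $n\ge4$ and $m=n-2$. For every $\kappa\ge0$, the cubic ODE in $x=(x_0,y_1,\dots,y_m,z)$ given by
\begin{equation}\label{eq:cubic}
\dot x=\begin{bmatrix}y_1^2+\dots+y_m^2+z^2\\ x_0y_2\\ \vdots\\ x_0y_m\\ x_0^3\\ y_1^2-x_0z\end{bmatrix}-\big(y_2+z+\kappa|x|^2\big)x
\end{equation}
has least power $1+\frac3{2n-3}$. For large $\kappa$, it is rationally stable on $\R^n$ with this power.
\end{thm}
\begin{proof}
Equation~\eqref{eq:cubic} is~\eqref{eq:lift}, with $j=N=1$, for the system in $\xi=(v,w)$ consisting of~\eqref{eq:chain} and
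\[
w'=-(1+q)w+v_1^2,\qquad a=q-w-v_2 .
\]
Take $\xi^\sigma=0$. By Lem.~\ref{lem:chain} and (C1), $w=O(\rho^2)$. Hence $q=v_1^2+O(\rho^4)$, and
\[
a=w'+qw+(q-v_1^2)-v_2=w'-v_2+O(\rho^4).
\]
Since $v_2=O(\rho^3)$, both~\eqref{eq:trans} and (L) hold, with $\beta=3$. For $\tau\ge\tau_1$, Lem.~\ref{lem:chain} gives $\varsigma(a-w')\le-c_R\sigma^3+C\sigma^4$, which proves (U). The system has order $3$, and $\mu=2n-3$. The result follows from Lem.~\ref{lem:lift}.
\end{proof}

\subsection{Arbitrary Real Powers}

To obtain irrational powers, we need a system whose order varies continuously. Fix $0<\lambda<\frac12$ and $K>0$. Let $\xi=(v,\zeta,u,w)$, with $\zeta=\zeta_1+\mathrm i\zeta_2\in\mathbb C\cong\R^2$, $u\in\R$ and $w\in\R^6$. Supplement~\eqref{eq:chain} with
\begin{equation}\label{eq:osc}
\begin{aligned}
\zeta'&=(w_1+\mathrm iw_2-q)\zeta, &\qquad u'&=(w_3-Kw_2-q)u+w_1w_2,\\
w_i'&=-(1+q)w_i+G_i, & a&=q-w_5-w_6,
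\end{aligned}
\end{equation}
where
\begin{align*}
G_1&=2v_1^2, & G_2&=\zeta_2^2+w_1^2, & G_3&=v_1^2+|\zeta|^2+\lambda\zeta_1\zeta_2,\\
G_4&=u^2, & G_5&=q-w_5^2-w_6^2+v_1w_4, & G_6&=2w_5^2 .
\end{align*}
This system has the form~\eqref{eq:io}, with $n=m+10$.

The mechanism is as follows. Each $w_i$ tracks $G_i$. The state $\zeta$ rotates, but it spends most of its time in a bottleneck near the real axis. On entering the bottleneck, $u$ drops from size $\sigma^2$ to size $\sigma^{2+\lambda}$. The output is, on average, about $-v_1u^2$.

\begin{lem}\label{lem:osc}
For every $m\ge1$ and $0<\lambda<\frac12$, there is $K$ such that~\eqref{eq:chain}, \eqref{eq:osc} has order $5+2\lambda$.
\end{lem}
\begin{proof}
Let $\xi^\sigma$ have $\zeta=\sigma$ and all other components zero. Write $r:=|\zeta|$.

\emph{Step 1: upper bounds.} Starting from Lem.~\ref{lem:chain}, rules (C1) and (C2) give, in this order,
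\begin{gather*}
w_1=O(\rho^2),\quad r=O(\rho),\quad w_2,w_3=O(\rho^2),\quad u=O(\rho),\\
w_4=O(\rho^2),\quad w_5=O(\rho^2),\quad w_6=O(\rho^4).
\end{gather*}
Note that $G_5$ does not depend on $w_5$ or $w_6$. In particular,
\begin{equation}\label{eq:q}
q=v_1^2+r^2+u^2+O(\rho^4)=O(\rho^2).
\end{equation}
These constants do not depend on $R$. For a prepared solution, $w_1,w_2,u\ge0$, so the term $-Kw_2u$ can be dropped when bounding $u$. For prepared solutions, the constants here and in Step 2 are therefore also independent of $K$.

Let $H:=w_5+\frac12w_5^2+w_6$. Substitution gives
\begin{align*}
(1+w_5)w_5'&=(1+w_5)v_1w_4+q-w_5-2w_5^2+O(\rho^6),\\
w_6'&=-w_6+2w_5^2+O(\rho^6).
\end{align*}
Adding these equations yields
\begin{equation}\label{eq:out}
a=H'-(1+w_5)v_1w_4+O(\rho^6),
\end{equation}
so~\eqref{eq:trans} applies. From now on $\tau\ge\tau_1$ and $\sigma$ is small, and constants may depend on $R$. We increase $\tau_1$ by $\sigma^{-2}$ a few times, so that exponentially damped initial values become negligible.

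\emph{Step 2: reduction to a scalar equation.} By Lem.~\ref{lem:chain}, $\varsigma v_1\asymp\sigma$. Since $v_1',\zeta'=O(\sigma^3)$ and $w_1'=O(\sigma^2)$, we have $G_i'=O(\sigma^4)$ for $i=1,2,3$. The identity
\[
(w_i-G_i)'=-(1+q)(w_i-G_i)-qG_i-G_i'
\]
then gives $w_i=G_i+O(\sigma^4)$ for these $i$. Consequently $w_1\asymp\sigma^2$, $w_1'=O(\sigma^4)$, $G_2\ge c\sigma^4$ and $w_2=O(G_2)$. It follows that
\[
G_2'=2(w_1-q)\zeta_2^2+2w_2\zeta_1\zeta_2+2w_1w_1'=O(\sigma^2G_2).
\]
The bounded ratio $\chi=w_2/G_2$ thus satisfies $\chi'=1-(1+O(\sigma^2))\chi$, and so
\begin{equation}\label{eq:w2}
w_2=(1+O(\sigma^2))(\zeta_2^2+w_1^2)\ge c\sigma^4 .
\end{equation}

Write $\zeta=re^{\mathrm i\theta}$ with $\theta'=w_2$. If $\zeta\equiv0$, take any primitive $\theta$ of $w_2$. By~\eqref{eq:w2}, we may use $\theta$ as the independent variable. Define
\[
h:=\frac{r^2\sin\theta\cos\theta}{r^2\sin^2\theta+w_1^2}.
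\]
Then $|h|\le r/(2w_1)=O(1/\sigma)$, so $\zeta_1\zeta_2/w_2=h+O(\sigma)$. By~\eqref{eq:q}, $w_3-q=\lambda\zeta_1\zeta_2-u^2+O(\sigma^4)$. Hence
\begin{equation}\label{eq:u}
\frac{du}{d\theta}=\Gamma u+w_1,\qquad\Gamma:=\lambda h-K+E-\frac{u^2}{w_2},\qquad|E|\le C .
\end{equation}

We next express the output through $u$. Let $I:=\int_{\tau_1}^Tu^2d\tau$. The equation for $w_4$ gives $\int_{\tau_1}^T(1+q)w_4\,d\tau=I+O(\sigma^2)$ and $w_4\ge-Ce^{-\tau}$. Also $\varsigma(1+w_5)v_1/(1+q)\asymp\sigma$ and $H=O(\sigma^2)$. Integrating~\eqref{eq:out} gives
\begin{equation}\label{eq:I}
c\sigma I-C(\sigma^2+\sigma^6T)\le-\varsigma\int_{\tau_1}^Ta\,d\tau\le C\sigma I+C(\sigma^2+\sigma^6T).
\end{equation}

\emph{Step 3: proof of (U).} The function $h$ has the sign of $\sin\theta\cos\theta$ wherever it is nonzero, and
\[
|h|\le\frac{|\sin\theta\cos\theta|}{\sin^2\theta+c\sigma^2}.
\]
Over a $\theta$-interval of length at most $\pi$, the positive and negative parts of $h$ therefore each have integral at most $\log(1/\sigma)+C$. If also $|u|\le\sigma^2$ on that interval, then $u^2/w_2\le C$, and so
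\begin{equation}\label{eq:Gamma}
\Big|\int\Gamma\,d\theta\Big|\le\lambda\log(1/\sigma)+C .
\end{equation}

Suppose that $u$ is defined and nonzero on $[\theta_*-\pi,\theta_*+\pi]$. We claim that $|u(\theta_*)|\ge c\sigma^{2+\lambda}$. Assume first that $0<u(\theta_*)<\sigma^2$. Let $\theta_0\ge\theta_*-\pi$ be minimal such that $u\le\sigma^2$ on $[\theta_0,\theta_*]$. Variation of constants and~\eqref{eq:Gamma} give
\[
u(\theta_*)\ge c\sigma^\lambda\Big(u(\theta_0)+\int_{\theta_0}^{\theta_*}w_1\,d\theta\Big).
\]
Either $u(\theta_0)=\sigma^2$ or $\theta_*-\theta_0=\pi$, and the claim follows in both cases. For negative $u$, apply the same argument to $\theta\mapsto-u(-\theta)$. This replaces $\Gamma(\theta)$ by $-\Gamma(-\theta)$ and keeps the forcing positive.

Since $du/d\theta>0$ at any zero, $u$ has at most one zero. So $|u|\ge c\sigma^{2+\lambda}$ outside a set of $\theta$-measure at most $4\pi$. By~\eqref{eq:w2}, that set has $\tau$-measure at most $C\sigma^{-4}$. Therefore $I\ge c\sigma^{4+2\lambda}(T-C\sigma^{-4})$. Since $5+2\lambda<6$, \eqref{eq:I} gives
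\[
\varsigma\int_{\tau_1}^Ta\,d\tau\le C\sigma-c\sigma^{5+2\lambda}T
\]
for small $\sigma$. Together with~\eqref{eq:trans}, this proves (U) for every fixed $K$.

\emph{Step 4: proof of (L).} Consider a prepared solution. Since $\tau_1=O(\sigma^{-2})$, Gr\"onwall's inequality gives $r(\tau_1)\ge c\sigma$ and $0\le u(\tau_1)\le C\sigma^2$. We work on the maximal interval starting at $\tau_1$ on which $u\le\sigma^{3/2}$. There $r'=(v_1^2-r^2+O(\sigma^3))r$, so $r\asymp\sigma$ and $w_1/r\asymp\sigma$.

Put $W:=(\sin^2\theta+\sigma^2)^{1/2}$. Then $w_2\asymp\sigma^2W^2$, and
\[
\Big|h-\frac{d}{d\theta}\log W\Big|\le C\frac{\sigma^2|\sin\theta\cos\theta|}{W^4}.
\]
The right side has bounded integral over any interval of length $\pi$, and so does $W^{-\lambda}$. By~\eqref{eq:u}, the function $U:=uW^{-\lambda}\ge0$ satisfies
\[
\frac{dU}{d\theta}\le(\tilde E-K)U+C\sigma^2W^{-\lambda},
\]
where $|\tilde E|$ has integral at most $C_3$ over any such interval. The constant $C_3$ is independent of $K$ and $\sigma$. Choose $K:=C_3+1$. With $\theta_1:=\theta(\tau_1)$, we obtain
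\begin{equation}\label{eq:U}
U\le C\sigma^{2-\lambda}e^{-(\theta-\theta_1)}+C\sigma^2 .
\end{equation}
Hence $u\le C\sigma^{2-\lambda}<\sigma^{3/2}$ for small $\sigma$, and the maximal interval is all of $[\tau_1,T]$.

An advance of $\theta$ by $\pi$ takes a time $\int d\theta/w_2\asymp\sigma^{-3}$. So $[\tau_1,T]$ is covered by at most $1+C\sigma^3T$ consecutive half-turns. On each of them,
\[
\int u^2d\tau\le C\sigma^{-2}\sup U^2\int W^{2\lambda-2}d\theta\le C\sigma^{2\lambda-3}\sup U^2,
\]
where we used $2\lambda<1$. Summing with~\eqref{eq:U} gives $I\le C(\sigma+\sigma^{4+2\lambda}T)$. Now~\eqref{eq:I} and~\eqref{eq:trans} prove (L).
\end{proof}

Lem.~\ref{lem:osc} supplies every order in the interval $(5,6)$. The integers $j$ and $m$ then move this interval to any desired power.

\begin{thm}\label{thm:all}
For every real $p>1$, there is a polynomial vector field on $\R^n$, with $n<11+\frac{30}{p-1}$, that has least power $p$ and is rationally stable on $\R^n$ with power $p$.
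\end{thm}
\begin{proof}
Let $m:=\lceil30/(p-1)\rceil$, so that $(p-1)\mu>60$. The open interval from $(p-1)\mu/6$ to $(p-1)\mu/5$ has length greater than $2$, so it contains an odd integer $j$. Then $\beta:=(p-1)\mu/j$ lies in $(5,6)$. Apply Lem.~\ref{lem:osc} with $\lambda=(\beta-5)/2$, and then Lem.~\ref{lem:lift}.
\end{proof}

Combining the constructions with Thm.~\ref{thm:lower} answers both questions from the introduction.

\begin{cor}\label{cor:main}
The following hold in the class of smooth vector fields, and also in the class of polynomial vector fields.
\begin{enumerate}
\item A real number $p$ is the least power of some field if and only if $p>1$.
\item Let $p_n$ be the infimum of the admissible powers over all fields on $\R^n$ with $Df(0)$ not Hurwitz. Then $p_1=p_2=p_3=2$, and
\[
\frac1{2n}\le p_n-1\le\frac3{2n-3},\qquad\forall n\ge4 .
\]
\end{enumerate}
\end{cor}
\begin{proof}
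If $f$ has a least power, then $Df(0)$ is not Hurwitz. Both statements now follow from Thms.~\ref{thm:lower}, \ref{thm:cubic} and~\ref{thm:all}, together with the example $\dot x=-|x|^2x$.
\end{proof}

\section{Examples and Consequences for SOS Conditions}\label{sec:ex}

We conclude with two instances of the construction, and with a limitation that they reveal in polynomial Lyapunov analysis.

\subsection{Cubic Fields with Least Powers $8/5$ and $\sqrt2$}

For $n=4$ and $\kappa=0$, \eqref{eq:cubic} is the ODE~\eqref{eq:four}. All of its small solutions are $O(t^{-5/8})$. The exponent is visible on the curve $x=(\sigma^5,\sigma^6,\sigma^8,\sigma^7)$. There $\dot x_1-\dot x_4=-\sigma^{13}+O(\sigma^{14})$, which corresponds to $\dot x_1\approx-x_1^{13/5}$.

This improvement is also visible in the rate performance of~\cite{JP}. If~\eqref{eq:rat} holds with power $8/5$, then on a small ball of radius $\varrho$ it holds with power $2$, gain $M^{5/4}$ and rate $k\varrho^{-2/5}$. So the rate performance of~\eqref{eq:four} at power $2$ and fixed gain $M^{5/4}$ tends to infinity as the region shrinks, although the linearization is zero.

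For an irrational example, take $m=6$, $j=N=1$ and $\lambda=(13\sqrt2-18)/2\approx0.192$ in Lems.~\ref{lem:osc} and~\ref{lem:lift}. This gives a cubic field on $\R^{16}$ with least power $1+(5+2\lambda)/13=\sqrt2$.

\subsection{Powers Below Two Exclude SOS Certificates}

Rationally stable polynomial fields without polynomial Lyapunov functions are known: Liu and Fitzsimmons~\cite{LF} give a homogeneous cubic example in the plane. The next result uses a leading-term argument, as they do, but it detects an obstruction from the power alone.

\begin{cor}\label{cor:sos}
Let $f$ be smooth, with $Df(0)$ not Hurwitz, and let some $p<2$ be admissible. Then there are no $r>0$ and smooth function $V$ with $V\asymp|x|^r$ and $\nabla V^Tf\le0$ near the origin.
\end{cor}
\begin{proof}
Suppose that $V$ exists. Its first nonzero Taylor term is positive definite of degree $r$, so $r$ is an even integer. Restrict $V$ to a sufficiently differentiable center manifold, and expand it into homogeneous terms $V_r+V_{r+1}+\cdots$ in the coordinates~\eqref{eq:nf}. Then
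\[
\dot V=\nabla V_r^TAz+\big(\nabla V_r^TQ+\nabla V_{r+1}^TAz\big)+O(|z|^{r+2}).
\]
The first term is nonpositive, so it vanishes, because the flow $e^{At}$ is recurrent. The term in parentheses is then nonpositive and of odd degree, so it vanishes as well. Thus $|\dot V|\le C|z|^{r+2}$, and a solution starting at $|z|=\delta$ keeps $|z|\asymp\delta$ for a time $c\delta^{-2}$. Lem.~\ref{lem:slow} gives $p\ge2$, a contradiction.
\end{proof}

Every feasible point of the SOS programs in~\cite{JP}, on a domain containing a neighborhood of the origin, provides such a function $V$. These programs are therefore infeasible for~\eqref{eq:cubic} for every degree, power, gain and rate, including $k=0$. In contrast, for large $\kappa$, the converse theorem of~\cite{JP} provides a continuous Lyapunov function on $\R^n$ at the least power.

\section{Conclusion}

The least powers of rational stability for smooth and polynomial ODEs were shown to be exactly the real numbers greater than one. Without exponential stability, powers below two occur precisely in dimensions four and higher, and the infimum in dimension $n$ is $1+\Theta(1/n)$. The exact value of $p_n$ for $n\ge4$ was not determined, and the bounds on $p_n-1$ differ asymptotically by a factor of three. In particular, it remains open whether $8/5$ is optimal in dimension four.

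\begin{appendices}
\section{Proof of Theorem~\ref{thm:lower} for $n\le3$}\label{app}

We show that $p\ge2$ for~\eqref{eq:nf} when $d\le3$. By Lem.~\ref{lem:slow}, it suffices to find solutions with $|z|\asymp\delta$ for a time $c\delta^{-2}$.

One case is immediate. Suppose that the flows of both $A$ and $Q$ preserve a positive definite quadratic form $S$. Then $\dot S=O(S^2)$, and every small solution has the required property. This covers $Q=0$, and hence $d=1$.

\subsection{Nonzero Linear Part}

If $d=2$ and $A\ne0$, then $e^{At}=-I$ for some $t$. Since $Q$ is even and commutes with this map, $Q=0$.

If $d=3$ and $A\neq0$, write $z=(\epsilon,\zeta)\in\R\times\mathbb C$, with $A$ rotating $\zeta$. The commutation property forces
\[
Q=(\alpha_1\epsilon^2+\alpha_2|\zeta|^2,\ \alpha_3\epsilon\zeta),\qquad\alpha_1,\alpha_2\in\R,\quad\alpha_3\in\mathbb C .
\]
By~\eqref{eq:neutral}, $\alpha_1=0$. If $\operatorname{Re}\alpha_3=0$, then~\eqref{eq:neutral} also forces $\alpha_2=0$, and $Q$ preserves $|z|^2$. Otherwise, start at $\zeta=0$ and $\epsilon=\pm\delta$, with the sign chosen so that $\epsilon\operatorname{Re}\alpha_3<0$. While $\delta/2\le|\epsilon|\le2\delta$ and $|\zeta|\le\delta$, we have $\frac d{dt}|\zeta|\le-c\delta|\zeta|+C\delta^3$. Thus $\zeta=O(\delta^2)$ and $\dot\epsilon=O(\delta^3)$, as required.

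\subsection{Zero Linear Part}

Let $A=0$ and $d\in\{2,3\}$. For a unit zero $\omega$ of $Q$, put $z=\epsilon(\omega+v)$ with $v\perp\omega$, and $d\tau=\epsilon\,dt$. Then
\begin{equation}\label{eq:blow}
\epsilon'=\epsilon\big(a(v)+O(\epsilon)\big),\qquad v'=X(v)+O(\epsilon),
\end{equation}
where
\[
a(v):=\omega^TQ(\omega+v),\qquad X(v):=Q(\omega+v)-a(v)(\omega+v).
\]
The right side of~\eqref{eq:blow} extends across $\epsilon=0$ with as many derivatives as needed. It suffices to keep $v$ bounded and $\epsilon\asymp\delta$ on a $\tau$-interval of length $c/\delta$.

By~\eqref{eq:neutral}, $a$ vanishes at every zero of $X$, and $\int a\,d\tau$ is uniformly bounded over orbit segments of $X$ in $|v|\le1$. Let $J:=DX(0)$. We distinguish three cases.

\emph{Case 1: $J$ is invertible.} Let $B$ be the linearization of~\eqref{eq:blow} at the origin. Its spectrum consists of $0$ and the eigenvalues of $J$. Since $J$ has size at most two, all eigenvalues of $B$ on the imaginary axis are simple. The kernel of $B$ is spanned by a vector $(1,v_*)$. Apply Lem.~\ref{lem:LP} to $u=(\epsilon,v)-\delta(1,v_*)$, with $\nu=1$ and $\eta=\delta/2$. The nonlinear terms are $O(\delta^2)$, so we may take $T=c/\delta$.

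\emph{Case 2: $d=3$, and $J$ has exactly one nonzero eigenvalue.} System~\eqref{eq:blow} has a two-dimensional center manifold with coordinates $(\epsilon,s)$, on which
\[
\epsilon'=\epsilon\big(a_0(s)+O(\epsilon)\big),\qquad s'=X_0(s)+O(\epsilon).
\]
Its slice $\epsilon=0$ is a center manifold of the analytic planar field $X$. There are two possibilities for such a semi-hyperbolic zero~\cite[Ch.~2]{DLA}. Either it lies on a curve of zeros, or it is isolated and $X_0=\alpha s^l+O(s^{l+1})$ with $\alpha\ne0$ and $l\ge2$. In the latter case, its index is zero when $l$ is even.

For a curve of zeros, $X_0$ and $a_0$ vanish identically near $0$. Starting from $(\delta,0)$, we then have $s'=O(\delta)$ and $\epsilon'=O(\delta^2)$ for a time $c/\delta$.

For odd $l$, the integral $\int a\,d\tau=\int(a_0/X_0)\,ds$ stays bounded as $s\to0$. By Taylor's theorem, this forces $a_0=O(|s|^l)$. Start from $(\delta,0)$, and run $\tau$ forward if $\alpha<0$ and backward if $\alpha>0$. While $\delta/2\le\epsilon\le2\delta$, the equation for $s$ gives $|s|^l\le C\delta$. Hence $\epsilon'=O(\delta^2)$, and we again obtain a segment of length $c/\delta$.

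Thus, in Case 2, either $p\ge2$ or the zero of $X$ is isolated with index zero.

\emph{Case 3: $J$ is nilpotent.} Suppose first that $J\ne0$. Choose coordinates with $Jv=(v_2,0)$, and let $\alpha$ be the coefficient of $v_1^2$ in $X_2$. If $\alpha\ne0$, then $X_2=\alpha v_1^2+O(|v_1|^3)$ on the curve $X_1=0$. The zero is then isolated, and $X$ omits a direction near it, so its index is zero. If $\alpha=0$, the line $v_2=0$ is invariant, because the cubic part of $X$ is a scalar multiple of $v$. If instead $J=0$, an eigenvector of the quadratic part of $X$ spans an invariant line, for the same reason.

Unless the zero is isolated with index zero, $X$ therefore has an invariant line in $\ker J$. This line and $\omega$ span an invariant plane of $Q$, on which the flow of $Q$ reads
\[
\dot\epsilon=s(\alpha_1\epsilon+\alpha_2s),\qquad\dot s=\alpha_3s^2 .
\]
By~\eqref{eq:neutral}, $\alpha_3=0$, and then $\alpha_1=\alpha_2=0$. So $Q$ vanishes on this plane. For $d=2$, this means $Q=0$. Together with Case 1, it settles $d=2$.

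For $d=3$, it means that $Q(z)=\ell(z)B_0z$ for a nonzero linear form $\ell$ and a matrix $B_0$. Suppose that $\ell(B_0\tilde\omega)\ne0$ for some unit vector $\tilde\omega\in\ker\ell$. At $\tilde\omega$, the matrix $J$ has eigenvalues $0$ and $\ell(B_0\tilde\omega)$. This is Case 2 with a curve of zeros, so $p\ge2$. Otherwise, $\ell\circ B_0=\alpha\ell$ for some $\alpha$, and $\dot\ell=\alpha\ell^2$ along the flow of $Q$. By~\eqref{eq:neutral}, $\alpha=0$, and that flow is $e^{\ell(z)B_0t}z$. The group $e^{B_0t}$ is therefore bounded, so it preserves a positive definite quadratic form. Again $p\ge2$.

It remains to combine the cases for $d=3$. The zeros of the tangent field $Q(z)-(z^TQ(z))z$ on the unit sphere are exactly the unit zeros of $Q$. Near each of them, $X$ represents this field up to a positive factor. If $p<2$, then all of these zeros are isolated and have index zero. This contradicts the Poincar\'e--Hopf theorem, by which the indices sum to $2$. Hence $p\ge2$.\hfill$\blacksquare$
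\end{appendices}

\end{document}
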